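\documentclass[letterpaper, 10 pt]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\LARGE \bf Acceleration by Link Failures in the Distributed Augmented Lagrangian Method: A Local Square-Root Law for Nondegenerate Minimum-Cost Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The distributed augmented Lagrangian method of Ananduta, Nedi\'c, and Ocampo-Martinez solves link-based resource sharing problems under link failures that are i.i.d.\ in time. Its known rate bound improves as the links become more reliable. We show that the iterates can behave in the opposite way, and we determine by how much. Let $T_1$ be the number of iterations needed to halve the squared error near the saddle point under perfect communication. For every nondegenerate minimum-cost flow problem, suitable failure probabilities reduce this number, in mean square, to $\sqrt{T_1}$ up to logarithmic factors. The method and its step size are not changed. Conversely, on convex problems with a unique saddle point, failures never reduce it below $\sqrt{T_1/50}$. For the same flow problems with $m$ links, drawing the link reliabilities uniformly at random gives order $m\log^6m$ with probability tending to one, whereas perfect links can require order $m^2$.
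\end{abstract}

\section{Introduction}
We study networks of agents that minimize a sum of convex costs while agreeing, link by link, on the amount of a resource that they exchange. Network flow problems are the basic example. For this class, Ananduta, Nedi\'c, and Ocampo-Martinez \cite{ano} adapted the accelerated distributed augmented Lagrangian (ADAL) method \cite{cdz} to randomly failing links and agents. They proved almost sure convergence and an ergodic bound of order $1/(\ua k)$, where $\ua$ is the smallest probability with which a link is updated. From this bound they infer that larger activation probabilities give faster convergence \cite[Remark 5]{ano}. Our objective is to find how far the dependence on these probabilities can be improved for the iterates themselves.

One might expect the speed of perfect communication to be the limit. We show that the limit is quadratically better. Speed is measured by the local halving time $T$, the number of iterations that halve the mean-square error from every point near the saddle point. Iterations in which links fail are counted in full. Let $T_1$ be the value of $T$ under perfect communication. We prove that $T\geq\sqrt{T_1/50}$ for every convex problem with a unique saddle point. We then construct, for \emph{every} nondegenerate minimum-cost flow problem, activation probabilities that attain this bound up to logarithmic factors. More precisely, for a prescribed $\ua$, the best halving time on such a problem is $1/\ua+\ua T_1$ up to logarithmic factors, while equal probabilities give $T_1/\ua$.

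The construction uses the optimal spanning tree. However, no design is needed to improve the worst case: with high probability, independent uniform reliabilities give a halving time that is nearly linear in the number of links, instead of quadratic. We also show that these gains persist in the asymptotic rate from arbitrary initial points.

The intuition is as follows. The slow errors are waves in which flows and prices drive each other. With perfect links, a wave of frequency $\omega$ is damped at a rate of order $\omega^2$. A link that is updated with probability about $\omega$ lags behind the wave and absorbs it. If, for every $\omega$, such links make up a well-distributed fraction $\omega$ of the network, then every wave is damped at a rate close to its own frequency. A broad spectrum of relaxation times plays a similar role in models of seismic attenuation \cite{lak}.

We next relate these results to earlier work. Randomly activated splitting methods are usually analyzed in a norm weighted by the inverse probabilities \cite{ibch,ano}, and linear rates are given in \cite{cp,lfp,bcst}. Like the bound of \cite{ano}, the contraction factor in \cite[Corollary 3.2]{cp} is best when every block is always active. The slow spiral of splitting methods on linear programs and subspaces is well understood \cite{boley,bbnpw}. Square-root speed-ups are known when the method is modified or tuned, for instance by restarted averaging \cite{ahll} or by optimizing the parameters of ADMM for consensus \cite{fb}. Square-root barriers are known for lifted Markov chains \cite{clp} and for primal-dual methods \cite{ahll}. The closest results on random communication are those of \cite{proxskip,randprox}, where skipping communication steps saves messages without increasing the order of the iteration bound. Here the number of iterations itself falls. To our knowledge, it has not been shown before that link failures alone give a square-root speed-up.

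\section{Problem formulation}
\subsection{Preliminaries}
\paragraph*{Notations} We write $\|x\|$ for the Euclidean norm and $\|x\|_W^2=\ip{x}{Wx}$, also for complex vectors. The part of $x$ that belongs to link $e$ is $x_e$, and its norm is $|x_e|$. The symbol $\log$ has base 2. The relation $a\lesssim b$ means $a\leq Cb$ for a constant $C$ that depends only on the step size $\eta$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

In a rooted tree, $f\preceq e$ means that link $f$ lies on the path from the root to link $e$, possibly with $f=e$. The depth and the size of $e$ are
$$h_e=|\{f:f\preceq e\}|,\qquad n_e=|\{f:f\succeq e\}|.$$
A link with $n_e=1$ is a \emph{leaf}. A path is \emph{vertical} if its links are totally ordered by $\preceq$.

\subsection{Multi-agent optimization}
Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $m\geq1$ links, and let $\mathcal N_i$ be the set of neighbors of agent $i$. The problem of \cite{ano} is
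\begin{equation}
\begin{aligned}
&\underset{(u_i,v_i)\in\mathcal C_i,\ i\in\mathcal N}{\text{minimize}}\ \ \sum_{i\in\mathcal N}\big(f_i^{\mathrm p}(u_i)+f_i^{\mathrm s}(v_i)\big)\\
&\text{subject to }\ v_i^j+v_j^i=0,\quad\{i,j\}\in\mathcal E,
\end{aligned}\label{eq:opt}
\end{equation}
where $u_i$ is private and $v_i=[v_i^j]_{j\in\mathcal N_i}$ is shared. We call the ordered pair $(i,j)$ the \emph{port} of link $\{i,j\}$ at $i$.

\begin{assumption}\label{as:cvx}
The costs are convex and differentiable, each $f_i^{\mathrm p}$ is strongly convex, and each $\mathcal C_i$ is a compact polyhedron. With one multiplier per link, Problem \eqref{eq:opt} has exactly one saddle point. \eod
\end{assumption}

\begin{definition}\label{def:flow}
\textit{(Minimum-cost flow problem)} The shared variables are scalars and the private variables are fixed. Each link $e=\{i,j\}$ has an owner, say $i$, who pays $c_ev_i^j$ and enforces $\underline v_e\leq v_i^j\leq\bar v_e$, where $\underline v_e<\bar v_e$. The other agent enforces only $|v_j^i|\leq M$, where $M>\max\{|\underline v_e|,|\bar v_e|\}$. Each agent $i\neq1$ has a balance constraint $\sum_jv_i^j=\sigma_i$. Agent 1, the \emph{root}, supplies the remainder. \eod
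\end{definition}

\begin{assumption}\label{as:flow}
Problem \eqref{eq:opt} is a nondegenerate minimum-cost flow problem. That is, there are a feasible $v^\star$ and potentials $\pi_i^\star$, with $\pi_1^\star=0$, such that the links strictly between their bounds form a spanning tree, and the reduced cost $\bar c_e=c_e+\pi_i^\star-\pi_j^\star$, where $i$ owns $e=\{i,j\}$, is zero on this tree, positive at lower bounds, and negative at upper bounds. \eod
\end{assumption}

\begin{remark}
Assumption \ref{as:flow} is the usual primal and dual nondegeneracy, which holds for generic feasible data on any graph. It implies Assumption \ref{as:cvx} (see Lemma \ref{le:lin}). \eod
\end{remark}

\subsection{Random communication and halving time}
A link \emph{fires} at an iteration if it and both of its agents are active.

\begin{assumption}\label{as:iid}
The sets of firing links are independent and identically distributed over the iterations. Link $e$ fires with probability $\alpha_e\in(0,1]$. \eod
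\end{assumption}

We write $\alpha=[\alpha_e]_{e\in\mathcal E}$, $\ua=\min_e\alpha_e$, and $w_e=1/\alpha_e$. Every $\alpha$ can be realized by link failures alone. We consider \cite[Algorithm 2]{ano} with a common step size $\eta\in(0,\frac14)$ and with equal initial multipliers at the two ends of each link. These multipliers then stay equal, and the tracking variables of \cite{ano} always coincide with the values that they track. The method therefore takes the following form.

\begin{alg}\label{alg}
\textit{(Distributed augmented Lagrangian \cite{ano})} At iteration $k$:
\begin{enumerate}
\item Each active agent $i$ finds the minimizer $(u_i(k+1),\hat v_i(k))$ over $\mathcal C_i$ of
\begin{multline*}
f_i^{\mathrm p}(u_i)+f_i^{\mathrm s}(v_i)\\
+\sum_{j\in\mathcal N_i}\big(2\ip{\lambda_{\{i,j\}}(k)}{v_i^j}+\|v_i^j+v_j^i(k)\|^2\big).
\end{multline*}
\item Both agents of each firing link $e=\{i,j\}$ set
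\begin{align*}
v_i^j(k+1)&=(1-\eta)v_i^j(k)+\eta\hat v_i^j(k),\\
\lambda_e(k+1)&=\lambda_e(k)+\eta\big(v_i^j(k+1)+v_j^i(k+1)\big).
\end{align*}
\item The variables of the other links are unchanged. \eod
\end{enumerate}
\end{alg}

Define $B$ by $(Bv)_{\{i,j\}}=v_i^j+v_j^i$, so that $BB^\top=2I$. As the state, we take
$$x=(v,p),\qquad p=\lambda+(1-\eta)Bv,$$
and we call $p$ the \emph{price}. Let $x^\star$ be the state at the saddle point. Then $\|x-x^\star\|^2/\eta$ is the Lyapunov function $V$ of \cite{ano}. It does not depend on $\alpha$.

\begin{definition}\label{def:T}
\textit{(Local halving time)} $T(\alpha)$ is the least $k\geq1$ such that
$$\E\|x(k)-x^\star\|^2\leq\tfrac12\|x(0)-x^\star\|^2$$
for all $x(0)$ in some neighborhood of $x^\star$, and $T(\alpha)=\infty$ if there is no such $k$. Its value when all $\alpha_e=1$ is $T_1$. \eod
\end{definition}

The halving time may also depend on correlations between links within one iteration. All our bounds hold for arbitrary correlations of this kind.

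\section{Proposed activation probabilities}
\subsection{Design}\label{sec:design}
Let Assumption \ref{as:flow} hold. Detach every link that is at a bound from its owner, and attach the freed port to a new vertex. The result is a tree $\mathcal T$ with link set $\mathcal E$, rooted at agent 1. If $\mathcal G$ is a tree, then $\mathcal T=\mathcal G$. From now on, $\preceq$, $h_e$, and $n_e$ refer to $\mathcal T$.

Let $e(1),\dots,e(2m)$ be the links traversed by a depth-first tour of $\mathcal T$ from the root. Each link occurs twice, consecutive links share a vertex, and the links $f\succeq e$ fill an interval of $2n_e$ positions. For an integer $b\leq2m$, the \emph{$b$-blocks} are the intervals $\{ib+1,\dots,(i+1)b\}$ contained in $\{1,\dots,2m\}$, together with the interval of the last $b$ positions. For $b>2m$, the only $b$-block is the whole tour. The $b$-blocks cover the tour, and each link occurs in them at most four times in total.

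Let $\varepsilon=2^{1-L}$ for an integer $L\geq1$. For each of the $L$ scales $s=1,2,4,\dots,1/\varepsilon$, \emph{mark} one link in every $s$-block: a leaf if the block contains one, and a deepest link of the block otherwise. Every link is marked at scale 1. We define
\begin{equation}
\alpha_e^\varepsilon=1/\max\{s:e\text{ is marked at scale }s\}.\label{eq:design}
\end{equation}
The smallest of these probabilities is $\varepsilon$.

\subsection{Convergence statement}
Throughout, the iterates are generated by Algorithm \ref{alg} under Assumption \ref{as:iid}. The first result limits what failures can achieve.

\begin{theorem}\label{th:barrier}
Let Assumption \ref{as:cvx} hold. Then $T(\alpha)\geq\sqrt{T_1/50}$ for every $\alpha$. \eod
\end{theorem}
\begin{proof}See Section \ref{sec:pf1}.\end{proof}

Our main result shows that every nondegenerate minimum-cost flow problem nearly attains this limit.

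\begin{theorem}\label{th:main}
Let Assumption \ref{as:flow} hold and let $\varepsilon=2^{1-L}$ for an integer $L\geq1$. Then $T_1<\infty$ and the following hold.
\begin{enumerate}[label=\alph*.]
\item (Equal probabilities) If $\alpha_e=\varepsilon$ for all $e$, then $T(\alpha)\asymp T_1/\varepsilon$.
\item (Lower bound) If $\ua=\varepsilon$, then
$$T(\alpha)\gtrsim1/\varepsilon+\varepsilon T_1/L.$$
\item (Acceleration) The probabilities \eqref{eq:design} satisfy
$$T(\alpha^\varepsilon)\lesssim L^4\big(1/\varepsilon+\varepsilon T_1\log(2T_1)\big).$$
\end{enumerate}
In particular,
\begin{equation}
\sqrt{T_1/50}\leq\min_\alpha T(\alpha)\lesssim\sqrt{T_1}\,\log^{9/2}(2T_1).\label{eq:law}
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{sec:pf2}.\end{proof}

The constants do not depend on the graph or the data. The next result uses no information about the problem.

\begin{theorem}\label{th:random}
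Let Assumption \ref{as:flow} hold with $m\geq2$. Draw the $\alpha_e$ once, independently and uniformly from $(0,1]$. With probability $1-\mathcal O(1/\log m)$,
$$T(\alpha)\lesssim m\log^6m.$$
In contrast, if $\mathcal G$ is a path rooted at one end, then $T_1\geq m^2/18$, and $T(\alpha)\geq m/30$ for every $\alpha$. \eod
\end{theorem}
\begin{proof}See Section \ref{sec:pf3}.\end{proof}

Finally, the comparison of halving times carries over to the eventual rate of individual trajectories.

\begin{theorem}\label{th:rate}
Let Assumption \ref{as:flow} hold.
\begin{enumerate}[label=\alph*.]
\item For every $\alpha$ and every $x(0)$, with probability 1,
$$\limsup_{k\to\infty}\tfrac1k\log\|x(k)-x^\star\|^2\leq-1/T(\alpha).$$
\item Under perfect communication, for Lebesgue almost every $x(0)$,
$$\liminf_{k\to\infty}\tfrac1k\log\|x(k)-x^\star\|^2\geq-C/T_1,$$
where $C$ depends only on $\eta$. \eod
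\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:pf4}.\end{proof}

\begin{remark}
On the path, $T_1\geq m^2/18$ holds for all $\eta\in(0,\frac14)$ and all costs. Changing the common penalty parameter amounts to rescaling the costs. Hence, tuning these two parameters cannot reproduce the speed-up. \eod
\end{remark}

\begin{remark}
The theorems concern the iterates, so they do not contradict the ergodic inequality of \cite{ano}. They do not bound the time needed to identify the active constraints. Moreover, because of the logarithmic factors, they guarantee a gain only when $T_1$ is large. \eod
\end{remark}

\section{Convergence and rate analysis}
We first write the method as a randomized fixed-point iteration and linearize it. We then prove a resolvent estimate for probabilities that are spread over all scales, and we verify that \eqref{eq:design} has this property.

\subsection{Intermediate Results}
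Let $F(v)$ be half the minimum of the total cost over those $u$ with $(u_i,v_i)\in\mathcal C_i$ for all $i$, with $F(v)=\infty$ if there are none. This function is closed, proper, and convex. Completing the square in Step 1 gives
\begin{equation}
\hat v=\operatorname{prox}_F(y),\quad y=Gv-B^\top p,\quad G=I-\eta B^\top B.\label{eq:y}
\end{equation}
The eigenvalues of $G$ lie in $[\frac12,1]$. On a firing link, the new price is $(\lambda(k)+Bv(k+1))_e=(p(k)+\eta B\hat v(k))_e$. Thus,
\begin{equation}
\begin{aligned}
x(k+1)&=x(k)-\Xi(k)S(x(k)),\\
S(x)&=\eta\,(v-\hat v,\,-B\hat v),
\end{aligned}\label{eq:S}
\end{equation}
where $\Xi(k)$ keeps the entries of the firing links and sets the others to zero. The zeros of $S$ are characterized by $Bv=0$ and $-B^\top p\in\partial F(v)$, so they are the saddle points.

Let $D$ and $W=D^{-1}$ multiply the entries of link $e$ by $\alpha_e$ and $w_e$, respectively. Expanding the square link by link, as in \cite{ibch,ano}, gives, for every fixed $x'$,
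\begin{multline}
\E\big(\|x(k+1)-x'\|_W^2\,\big|\,x(k)=x\big)\\
=\|x-x'\|_W^2-2\ip{x-x'}{S(x)}+\|S(x)\|^2.\label{eq:step}
\end{multline}
The next lemma is a two-point version of \cite[Lemma 3]{ano}.

\begin{lemma}\label{le:coco}
The map $S$ is $4\eta$-Lipschitz, and for all $x,x'$,
\begin{equation}
\ip{x-x'}{S(x)-S(x')}\geq\tfrac34\|S(x)-S(x')\|^2.\label{eq:coco}
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $x,v,p,y,\hat v$ denote differences between the two points. Put $d=v-\hat v$, $r=B\hat v$, and $g=\eta(d,-r)$, which is the difference of the values of $S$. By \eqref{eq:y},
\begin{equation}
q:=y-\hat v=d-B^\top p-\eta B^\top(r+Bd).\label{eq:q}
\end{equation}
Taking the inner product of \eqref{eq:q} with $\hat v$ and rearranging, we obtain
\begin{equation}
\tfrac1\eta\ip xg=\ip{\hat v}{q}+\|d\|^2+\eta\|r\|^2+\eta\ip r{Bd}.\label{eq:energy}
\end{equation}
Here $\ip{\hat v}q\geq0$, since $\partial F$ is monotone, and
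\begin{equation}
|\ip r{Bd}|\leq\tfrac14\|r\|^2+2\|d\|^2.\label{eq:young}
\end{equation}
Hence, the right-hand side of \eqref{eq:energy} is at least $\frac34\eta(\|d\|^2+\|r\|^2)$, which gives \eqref{eq:coco}. Finally, $\|\hat v\|\leq\|y\|\leq\sqrt3\|x\|$, so $\|g\|\leq\eta(\|v\|+\sqrt3\|\hat v\|)\leq4\eta\|x\|$.
\end{proof}

In particular, \eqref{eq:step} and \eqref{eq:coco} yield
\begin{multline}
\E\big(\|x(k+1)-x^\star\|_W^2\,\big|\,x(k)=x\big)\\
\leq\|x-x^\star\|_W^2-\tfrac12\|S(x)\|^2.\label{eq:drift}
\end{multline}

\begin{lemma}\label{le:lin}
Let Assumption \ref{as:flow} hold. Then $S$ has a unique zero $x^\star$, and $S(x)=J(x-x^\star)$ near $x^\star$ for an invertible matrix $J$. For every complex $x=(v,p)$ and $g=Jx$, the following hold.
\begin{enumerate}[label=\alph*.]
\item $\frac34\|g\|^2\leq\operatorname{Re}\ip xg\leq\frac3{2\eta}\|g\|^2$.
\item $\Sigma J$ is symmetric, where $\Sigma=\operatorname{blkdiag}(G,-I)$.
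\item $|p_e-p_f|\lesssim|g_e|+|g_f|$ if $e$ and $f$ share a vertex of $\mathcal T$.
\item The numbers $\kappa=\|J^{-1}\|$ and $\kappa_W=\|W^{1/2}J^{-1}W^{1/2}\|$ satisfy $\kappa_W\geq3/(4\ua)$ and
\begin{align}
\kappa_W^2&\lesssim\max_e\sum_{f\preceq e}w_f\sum_{f'\succeq f}w_{f'},\label{eq:hardy}\\
\kappa^2&\geq n_eh_e/(3\eta^2)\geq n_eh_e,\quad e\in\mathcal E.\label{eq:test}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c$ equal $c_e$ at the owner's port of $e$ and zero at the other port. Then $\hat v$ is the projection of $y-c/2$ onto the polytope given by the local constraints. For $e=\{i,j\}$ with owner $i$, put $p_e^\star=-\pi_j^\star/2$, and let $x^\star=(v^\star,p^\star)$. At $x^\star$, the vector $y-c/2-v^\star$ equals $\pi_j^\star/2$ at port $(j,i)$ and $(\pi_i^\star-\bar c_e)/2$ at port $(i,j)$. Thus, $v^\star$ satisfies the optimality conditions of the projection, with a positive multiplier for every active bound. In particular, $S(x^\star)=0$.

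The active constraints are linearly independent, since every agent has a port on the spanning tree. If we project onto the affine set that they define, then, for $x$ near $x^\star$, the multipliers of the bounds stay positive and the other constraints stay slack. This affine projection therefore equals $\hat v$ near $x^\star$. Its linear part is the orthogonal projector $Q$ onto the port vectors that sum to zero at every non-root vertex of $\mathcal T$. The kernel of $Q$ consists of the port vectors that are constant at each vertex of $\mathcal T$ and zero at the root. The matrix $J$ is given by \eqref{eq:y} and \eqref{eq:S} with $\hat v=Qy$. We use $d$, $r$, and $q$ as in Lemma \ref{le:coco}.

Now $\ip{\hat v}q=0$, so part a follows from \eqref{eq:energy} and \eqref{eq:young}, applied to the real and imaginary parts. With $Y=[G,\,-B^\top]$, we have $\Sigma J=\eta(\operatorname{blkdiag}(G,0)-Y^\top QY)$, which gives part b.

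Since $q\in\ker Q$, it has a single value $\pi_i$ at each vertex $i$, and $\pi_1=0$. By \eqref{eq:q}, $|p_e+\pi_i|\lesssim|g_e|$ at both ends $i$ of $e$. This gives part c and the first of the estimates
\begin{equation}
|p_e|\lesssim\sum_{f\preceq e}|g_f|,\qquad|v_e|\lesssim\sum_{f\succeq e}|g_f|.\label{eq:paths}
\end{equation}
For the second, add the balances of $\hat v$ over all vertices below $e$. The result shows that $\hat v$ equals $\sum_{f\succeq e}r_f$ at the upper port of $e$, and $r_e$ minus this sum at the lower port. It remains to use $v=\hat v+d$.

By \eqref{eq:paths}, $J$ is invertible, so $x^\star$ is an isolated zero of $S$. The set of saddle points is convex, so this zero is unique.

Part a gives $\ip g{J^{-1}g}\geq\frac34\|g\|^2$ for real $g$. Taking $g$ supported on a link with $\alpha_e=\ua$ shows that $\kappa_W\geq3/(4\ua)$. Next, let $N_{ef}=1$ if $e\preceq f$ and $N_{ef}=0$ otherwise. By \eqref{eq:paths}, $\kappa_W\lesssim\|W^{1/2}NW^{1/2}\|$. The square of this norm is the spectral radius of $N^\top WNW$, which is at most the largest row sum. This proves \eqref{eq:hardy}.

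Finally, fix $e$. For a vertex $i$, let $\phi_i$ count the links $f\preceq e$ on the path from the root to $i$. The corresponding port vector $\phi$ lies in $\ker Q$. Take $v=0$, and let $p_f$ be the value of $\phi$ at the lower end of $f$. Then $B^\top p-\phi$ has $h_e$ entries equal to one, and its other entries vanish. Hence, $\|\hat v\|^2=\|Q(B^\top p-\phi)\|^2\leq h_e$ and $\|g\|^2\leq3\eta^2h_e$. Since $\|x\|^2\geq n_eh_e^2$, we obtain \eqref{eq:test}.
\end{proof}

The sum in \eqref{eq:hardy} is the Elmore delay \cite{elmore} of a tree with resistances and capacitances $w_e$.

For any fixed number of iterations, a trajectory that starts close enough to $x^\star$ stays where $S$ is affine. Therefore, under Assumption \ref{as:flow}, $T(\alpha)$ is also the halving time of
\begin{equation}
x(k+1)=(I-\Xi(k)J)x(k).\label{eq:lin}
\end{equation}
By linearity and independence, \eqref{eq:lin} satisfies
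\begin{equation}
\E\|x(jT(\alpha))\|^2\leq2^{-j}\|x(0)\|^2,\quad j\geq0,\label{eq:submult}
\end{equation}
for every $x(0)$. Its mean is $A^kx(0)$, where $A=I-DJ$. Since $\|x\|_W^2-\|Ax\|_W^2=2\operatorname{Re}\ip x{Jx}-\|Jx\|_D^2$, Lemma \ref{le:lin}a gives
\begin{equation}
\tfrac12\|Jx\|^2\leq\|x\|_W^2-\|Ax\|_W^2\leq\tfrac3\eta\|Jx\|^2.\label{eq:mean}
\end{equation}
We now state the property of $\alpha$ that produces the damping.

\begin{definition}\label{def:spread}
Let $\bar w\geq1$ be a power of two and let $K\geq1$. The vector $\alpha$ is \emph{$(\bar w,K)$-spread} if, for each $s=1,2,4,\dots,\bar w$, there is a $b$ such that every $b$-block $\mathcal I$ satisfies
$$\max_{t\in\mathcal I}w_{e(t)}\geq s,\qquad\sum_{t\in\mathcal I}\min\{w_{e(t)},s\}\leq Ks.$$
\end{definition}

\begin{lemma}\label{le:res}
Let Assumption \ref{as:flow} hold, let $\alpha$ be $(\bar w,K)$-spread, and put
\begin{equation}
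\Theta=K^2\kappa_W+K\kappa_W^2/\bar w.\label{eq:Theta}
\end{equation}
Then $\|x\|_W\lesssim\Theta\|(zI-A)x\|_W$ for all complex $x$ and all $z\in\mathbb C$ with $|z|=1$.
\end{lemma}
\begin{proof}
Let $\|x\|_W=1$, $g=Jx$, $\delta=z-1$, and $\omega=|\delta|$. Define
\begin{equation}
\rho=(zI-A)x=\delta x+Dg,\qquad\psi=\|\rho\|_W.\label{eq:rho}
\end{equation}
We must show that $\psi\Theta\gtrsim1$. Since $\Theta\geq\kappa_W$, we may assume that $\psi\leq1/(20\kappa_W)$, and hence $\psi\leq\ua/15$.

\emph{Step 1: Basic estimates.} We have $\|Ax\|_W\geq1-\psi$, so \eqref{eq:mean} gives $\|g\|^2\leq4\psi$. By \eqref{eq:rho}, $\|g\|_D=\|Dg\|_W$ lies between $\omega-\psi$ and $\omega+\psi$. The definition of $\kappa_W$ gives $1\leq\kappa_W\|g\|_D$. Therefore,
\begin{equation}
19\psi\leq\frac{19}{20\kappa_W}\leq\omega\leq\psi+2\sqrt\psi<1.\label{eq:omega}
\end{equation}
Furthermore, $\delta Wx=W\rho-g$ and $\|W\rho\|^2\leq\psi^2/\ua\leq\psi$. In summary,
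\begin{equation}
\|g\|^2\leq4\psi,\quad\|g\|_D^2\leq4\omega^2,\quad\|Wx\|^2\leq9\psi/\omega^2.\label{eq:three}
\end{equation}

\emph{Step 2: The prices carry a fixed share of the norm.} By Lemma \ref{le:lin}b, $\ip{\Sigma x}g$ is real. The symmetric matrix $\Sigma$ acts link by link, so it commutes with $W$, and $\|\Sigma x\|_W\leq1$. Substituting $g=W\rho-\delta Wx$ and taking imaginary parts gives
$$|\operatorname{Im}\delta|\,|\ip{\Sigma x}{Wx}|\leq\psi.$$
Since $|z|=1$ and $\omega<1$, we have $|\operatorname{Im}\delta|=\omega\sqrt{1-\omega^2/4}\geq\omega/2$. By \eqref{eq:omega},
$$\tfrac12\|v\|_W^2-\|p\|_W^2\leq\ip{\Sigma x}{Wx}\leq2\psi/\omega<\tfrac18.$$
As $\|v\|_W^2+\|p\|_W^2=1$, it follows that $\|p\|_W^2\geq\frac14$.

\emph{Step 3: The rare links control the prices.} We claim that, for every real $s\in(0,\bar w]$,
\begin{equation}
\|p\|_W^2\lesssim\frac Ks\|Wx\|^2+K^2s^2\|g\|_D^2+K^2s\|g\|^2.\label{eq:poincare}
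\end{equation}
For $s<1$, the first term suffices. For $s\geq1$, we may round $s$ down to a power of two. Put $\tilde w_e=\min\{w_e,s\}$. Let $\mathcal I$ be a block as in Definition \ref{def:spread}, and let $f$ be a link in it with $w_f\geq s$. Lemma \ref{le:lin}c, applied along the tour, gives $|p_{e(t)}|\lesssim|p_f|+\sum_{t'\in\mathcal I}|g_{e(t')}|$ for $t\in\mathcal I$. By the Cauchy--Schwarz inequality,
$$|p_{e(t)}|^2\lesssim\frac{w_f^2|p_f|^2}{s^2}+Ks\sum_{t'\in\mathcal I}\frac{|g_{e(t')}|^2}{\tilde w_{e(t')}}.$$
Multiply by $\tilde w_{e(t)}$, sum over $t\in\mathcal I$, and then sum over the blocks. Each link occurs at least once and at most four times, so
$$\sum_e\tilde w_e|p_e|^2\lesssim\frac Ks\|Wx\|^2+K^2s^2\sum_e\frac{|g_e|^2}{\tilde w_e}.$$
The inequalities $w_e\leq\tilde w_e+w_e^2/s$ and $1/\tilde w_e\leq\alpha_e+1/s$ now give \eqref{eq:poincare}.

\emph{Step 4: Choice of the scale.} By \eqref{eq:three}, \eqref{eq:poincare}, and Step 2, there is a $C\geq1$, depending only on $\eta$, such that
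$$1\leq C\Big(\frac{K\psi}{s\omega^2}+K^2s^2\omega^2+K^2s\psi\Big).$$
Take $s=\min\{\bar w,\,1/(\sqrt{2C}K\omega)\}$. The middle term contributes at most $\frac12$. Hence,
$$1\lesssim\psi\Big(\frac{K^2}\omega+\frac K{\bar w\omega^2}\Big)\lesssim\psi\Theta,$$
where the last step uses \eqref{eq:omega}.
\end{proof}

We next turn the resolvent estimate into a mean-square bound. The first half of the proof is a discrete-time form of the argument of Wei \cite{wei} for the Gearhart--Pr\"uss theorem.

\begin{lemma}\label{le:time}
Under the hypotheses of Lemma \ref{le:res}, $T(\alpha)\lesssim\Theta\log(2/\ua)$.
\end{lemma}
\begin{proof}
Fix $x=x(0)$ and an integer $\nu\geq1$. For $0\leq k\leq2\nu$, let $\zeta_k=\min\{k,2\nu-k\}A^kx$, and let $\zeta_k=0$ for all other integers $k$. Then $\zeta_{k+1}-A\zeta_k$ equals $\pm A^{k+1}x$ for $0\leq k<2\nu$ and vanishes otherwise. By \eqref{eq:mean}, $\|A^kx\|_W$ is non-increasing. Parseval's identity and Lemma \ref{le:res} thus give
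\begin{align*}
\tfrac23\nu^3\|A^{2\nu}x\|_W^2&\leq\sum_k\|\zeta_k\|_W^2\lesssim\Theta^2\sum_k\|\zeta_{k+1}-A\zeta_k\|_W^2\\
&\leq2\nu\Theta^2\|x\|_W^2.
\end{align*}
Hence, there is a $\nu\lesssim\Theta$ such that $\|A^{2\nu}x\|_W^2\leq\frac13\|x\|_W^2$ for all $x$.

Inequality \eqref{eq:drift} also holds for \eqref{eq:lin}, by Lemma \ref{le:lin}a. Together with Jensen's inequality and \eqref{eq:mean}, it gives
\begin{align*}
\|x\|_W^2-\E\|x(2\nu)\|_W^2&\geq\tfrac12\sum_{k<2\nu}\|JA^kx\|^2\\
&\geq\tfrac\eta6\big(\|x\|_W^2-\|A^{2\nu}x\|_W^2\big)\\
&\geq\tfrac\eta9\|x\|_W^2.
\end{align*}
Iterating and comparing the norms, we obtain $\E\|x(2\nu j)\|^2\leq(1-\eta/9)^j\|x\|^2/\ua$. This is at most $\frac12\|x\|^2$ for some $j\lesssim\log(2/\ua)$.
\end{proof}

Rare links also increase $\kappa_W$, especially when they lie near the root and above a large subtree. The marking rule of Section \ref{sec:design} limits this effect. Put
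$$\tau=\max_e\sum_{f\preceq e}n_f.$$

\begin{lemma}\label{le:design}
Let Assumption \ref{as:flow} hold and let $\bar w=1/\varepsilon=2^{L-1}$. Then $\alpha^\varepsilon$ is $(\bar w,K)$-spread for some $K\lesssim L$, and $\kappa_W^2\lesssim\bar w^2+L^2\tau$.
\end{lemma}
\begin{proof}
Fix a scale $s$ and a non-leaf link $f$ marked at this scale. Choose a block that marks $f$. It contains no leaf, so it is not the whole tour and has exactly $s$ positions. The tour turns from descending to ascending only on a leaf. The block therefore consists of an ascending run followed by a descending run, one of which may be empty, and $f$ is the lowest link of a longest run. Consequently, the block contains a vertical path $P_f$ of $\lceil s/2\rceil$ links whose lowest link is $f$. Different links $f$ have different blocks, so each link lies on at most four of these paths.

We now count the links marked at scale $s$ in two kinds of sets.
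\begin{enumerate}[label=(\roman*)]
\item \emph{A vertical path of $\ell$ links contains $\mathcal O(1+\ell/s)$ of them.} It contains at most one leaf. The paths $P_f$ of its other marked links lie in its upward extension by at most $s$ links, so there are at most $8(\ell+s)/s$ such links.
\item \emph{An interval of $\ell$ positions of the tour contains $\mathcal O(1+\ell/s)$ of them.} A link that occurs twice in the interval can only be marked by a block that meets the interval, and there are at most $\ell/s+3$ such blocks. The links that occur once form the path in $\mathcal T$ between the first and last vertices of this part of the tour. That path is a union of at most two vertical paths, to which (i) applies.
\end{enumerate}

Every $s$-block $\mathcal I$ contains a link with $w_e\geq s$. Summing (ii) over all scales $s'$ gives
$$\sum_{t\in\mathcal I}\min\{w_{e(t)},s\}\lesssim\sum_{s'}\min\{s',s\}(1+s/s')\leq2Ls.$$
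This proves the first claim. In the same way, (ii) and (i) give
\begin{equation}
\sum_{f'\succeq f}w_{f'}\lesssim\bar w+Ln_f,\qquad\sum_{f\preceq e}w_f\lesssim\bar w+Lh_e.\label{eq:sums}
\end{equation}

Sizes increase toward the root, so a non-leaf link $f$ marked at scale $s$ satisfies $sn_f\leq2\sum_{f'\in P_f}n_{f'}$. If $f\preceq e$, then $P_f$ lies on the path from the root to $e$. Hence, these terms add up to at most $8\tau$ at each scale. Including a possible leaf, we obtain
\begin{equation}
\sum_{f\preceq e}w_fn_f\leq8L\tau+\bar w.\label{eq:sums2}
\end{equation}
Finally, $h_e^2\leq2\tau$, because the sizes along a vertical path are distinct positive integers. Substituting \eqref{eq:sums} and \eqref{eq:sums2} into \eqref{eq:hardy} yields
$$\kappa_W^2\lesssim\bar w(\bar w+L\sqrt\tau)+L(L\tau+\bar w)\lesssim\bar w^2+L^2\tau,$$
as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{th:barrier}}\label{sec:pf1}
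We may assume that $T=T(\alpha)$ is finite. Let $x=x(0)$ lie in a ball around $x^\star$ on which Definition \ref{def:T} applies. Put $g=S(x)$, $g_k=S(x(k))-g$, and $\Delta_k=(\E\|x(k)-x\|_W^2)^{1/2}$. By \eqref{eq:coco} and the inequality $\|g_k+g\|^2\leq\frac32\|g_k\|^2+3\|g\|^2$,
\begin{multline*}
-2\ip{x(k)-x}{g_k+g}+\|g_k+g\|^2\\
\leq2\|x(k)-x\|\,\|g\|+3\|g\|^2.
\end{multline*}
Since $\|\cdot\|\leq\|\cdot\|_W$, identity \eqref{eq:step} with $x'=x$ gives $\Delta_{k+1}\leq\Delta_k+\sqrt3\|g\|$. Thus, $\Delta_T\leq\sqrt3\,T\|g\|$. The triangle inequality in mean square gives $\|x-x^\star\|\leq\Delta_T+\|x-x^\star\|/\sqrt2$. Therefore, throughout the ball,
$$\|x-x^\star\|\leq6T\|S(x)\|.$$

Now apply \eqref{eq:drift} with $W=I$. Under perfect communication, the ball is invariant, and each iteration multiplies the squared error by at most $1-1/(72T^2)$. Since $72\ln2<50$, we conclude that $T_1\leq50T^2$.

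\subsection{Proof of Theorem \ref{th:main}}\label{sec:pf2}
We work with \eqref{eq:lin}. Let $\ua=\varepsilon$ and $\bar\alpha=\max_e\alpha_e$, and choose $x\neq0$ with $\|Jx\|=\|x\|/\kappa$. The matrix $A$ commutes with $DJ$ and does not increase $\|\cdot\|_W$. Hence,
$$\varepsilon\|JA^kx\|^2\leq\|A^kDJx\|_W^2\leq\|Jx\|_D^2\leq\bar\alpha^2\|x\|_W^2/\kappa^2.$$
By Jensen's inequality and \eqref{eq:mean}, the trajectory from $x$ satisfies
\begin{equation}
\E\|x(k)\|_W^2\geq\Big(1-\frac{3k\bar\alpha^2}{\eta\varepsilon\kappa^2}\Big)\|x\|_W^2.\label{eq:slow}
\end{equation}

\emph{Part a.} Here $W=I/\varepsilon$ and $\bar\alpha=\varepsilon$. By \eqref{eq:slow}, $T(\alpha)\geq\eta\kappa^2/(6\varepsilon)$. By \eqref{eq:drift}, each iteration multiplies the mean-square error by at most $1-\varepsilon/(2\kappa^2)$. Since $\kappa\geq1$ by \eqref{eq:test}, we obtain $T(\alpha)\asymp\kappa^2/\varepsilon$. The case $\varepsilon=1$ reads
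\begin{equation}
\eta\kappa^2/6\leq T_1\lesssim\kappa^2,\label{eq:T1}
\end{equation}
and part a follows.

\emph{Part b.} We may assume that $T(\alpha)$ is finite. At $k=LT(\alpha)$, inequality \eqref{eq:submult} gives
$$\E\|x(k)\|_W^2\leq2^{-L}\|x\|^2/\varepsilon\leq\tfrac12\|x\|_W^2.$$
By \eqref{eq:slow} and \eqref{eq:T1}, $LT(\alpha)\geq\eta\varepsilon\kappa^2/6\gtrsim\varepsilon T_1$. Next, start from an error supported on a link with $\alpha_e=\varepsilon$. With probability at least $1-k\varepsilon$, this link does not fire during the first $k$ iterations. Hence, $T(\alpha)\geq1/(2\varepsilon)$.

\emph{Part c.} By Lemma \ref{le:design}, $K\lesssim L$ and $\kappa_W\lesssim\bar w+L\sqrt\tau$. Since $\sqrt\tau\leq\bar w+\tau/\bar w$, definition \eqref{eq:Theta} gives $\Theta\lesssim L^3(\bar w+\tau/\bar w)$. By Lemma \ref{le:time},
$$T(\alpha^\varepsilon)\lesssim L^4(1/\varepsilon+\varepsilon\tau).$$
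Moreover, \eqref{eq:test} gives $n_f\leq\kappa^2/h_f$ and $h_e\leq\kappa^2$. Summing along a path from the root and using \eqref{eq:T1}, we obtain
$$\tau\leq\kappa^2(1+\ln\kappa^2)\lesssim T_1\log(2T_1).$$
This proves part c.

The lower bound in \eqref{eq:law} is Theorem \ref{th:barrier}. For the upper bound, let $1/\varepsilon$ be the least power of two that is at least $\sqrt{T_1\log(2T_1)}$. Then $L\lesssim\log(2T_1)$, and part c applies.

\subsection{Proof of Theorem \ref{th:random}}\label{sec:pf3}
For the first claim, we may assume that $m$ is large. The weights are independent, with $\mathbb P(w_e\geq s)=1/s$ for $s\geq1$. Thus, $\min\{w_e,s\}$ has mean $1+\ln s$ and second moment $2s-1$.

Put $\ell=\lceil\ln m\rceil$, and let $\bar w$ be the largest power of two with $4\ell\bar w\leq m$. At a scale $s\leq\bar w$, use blocks of length $b=8\ell s\leq2m$. Such a block has at least $4\ell s$ distinct links. The probability that none of them has $w_e\geq s$ is at most $(1-1/s)^{4\ell s}\leq m^{-4}$.

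Let $X$ be the sum of $\min\{w_e,s\}/s$ over the distinct links of the block. Its terms are independent and lie in $[0,1]$, so $\E\exp(X)\leq\exp(2\E X)$. Also, $\E X\leq8\ell(1+\ell)$. By Markov's inequality, $X\leq16\ell(1+\ell)+4\ell$ except with probability at most $m^{-4}$. The sum in Definition \ref{def:spread} is at most $2sX$, and there are $\mathcal O(m)$ blocks over all scales. Hence, with probability $1-\mathcal O(m^{-3})$, the vector $\alpha$ is $(\bar w,K)$-spread with $\bar w\asymp m/\log m$ and $K\lesssim\log^2m$.

Except with probability at most $1/\ln m$, all weights are at most $m\ln m$. The sum of the weights truncated at this level has mean at most $3m\ln m$ and variance at most $2m^2\ln m$. By Chebyshev's inequality, $\sum_ew_e\leq4m\ln m$ with probability at least $1-3/\ln m$. In that event, $\log(2/\ua)\lesssim\log m$, and \eqref{eq:hardy} gives $\kappa_W\lesssim\sum_ew_e\lesssim m\log m$. Therefore, $\Theta\lesssim m\log^5m$, and Lemma \ref{le:time} gives the first claim.

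On a path rooted at one end, a middle link has $n_eh_e\geq m^2/4$. By \eqref{eq:test} and \eqref{eq:T1}, $T_1\geq m^2/(72\eta)\geq m^2/18$. Theorem \ref{th:barrier} then gives $T(\alpha)\geq m/30$.

\subsection{Proof of Theorem \ref{th:rate}}\label{sec:pf4}
By \eqref{eq:drift} and the supermartingale convergence theorem, the iterates are bounded and $S(x(k))\to0$ with probability 1. Since $S$ is continuous and has a unique zero, $x(k)\to x^\star$, as in \cite[Theorem 1]{ano}. Thus, from some finite random time on, $x(k)-x^\star$ obeys \eqref{eq:lin}.

\emph{Part a.} Start \eqref{eq:lin} at a deterministic time from a standard basis vector. By \eqref{eq:submult} and the boundedness of the factors $I-\Xi(k)J$, its second moment is at most $2^{-k/T(\alpha)}$ times a number independent of $k$. Markov's inequality and the Borel--Cantelli lemma give the claimed rate for this trajectory. There are countably many starting times and basis vectors. By linearity, with probability 1, the rate holds simultaneously for all starting times and all vectors. In particular, it holds for the actual trajectory.

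\emph{Part b.} We first show that $J$ has an eigenvalue $\mu$ with
\begin{equation}
\log|1-\mu|^2\geq-C/T_1.\label{eq:eig}
\end{equation}
If $\kappa<6/\eta$, then $T_1\lesssim1$, and any eigenvalue will do, because $\|J\|\leq4\eta<1$. Suppose that $\kappa\geq6/\eta$.

For any two orthogonal projectors on a Euclidean space, the space is an orthogonal sum of common invariant subspaces of dimension at most two \cite{halmos}. Apply this fact to $Q$ and $\frac12B^\top B$. The resulting subspaces $U$ split the state space into mutually orthogonal $J$-invariant subspaces $U\times BU$ of dimension at most four. On one of them, the restriction $R$ of $J^{-1}$ has norm $\kappa$. By Lemma \ref{le:lin}a, its symmetric part $H$ has norm at most $3/(2\eta)$. In terms of Frobenius norms,
$$-\operatorname{tr}R^2=\|R\|_{\mathrm F}^2-2\|H\|_{\mathrm F}^2\geq\kappa^2-18/\eta^2\geq\kappa^2/2.$$
Hence, $J$ has an eigenvalue with $|\mu|^2\leq8/\kappa^2$. Lemma \ref{le:lin}a gives $\operatorname{Re}\mu\leq3|\mu|^2/(2\eta)$, so
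$$|1-\mu|^2\geq1-24/(\eta\kappa^2)\geq5/6.$$
Together with \eqref{eq:T1}, this proves \eqref{eq:eig}.

Let $\varphi\neq0$ be a complex linear functional with $\varphi J=\mu\varphi$. The real states with $\varphi(x-x^\star)=0$ form a null set. By Lemma \ref{le:coco} and $4\eta<1$, the map $x\mapsto x-S(x)$ has a Lipschitz inverse, so preimages of null sets are null. Thus, for almost every $x(0)$, the number $\varphi(x(k)-x^\star)$ never vanishes. From some time on, it is multiplied by $1-\mu$ at each iteration. The claim now follows from \eqref{eq:eig}.

\section{Conclusion and Future Work}
We have determined, up to logarithmic factors, the best local halving time that i.i.d.\ link failures can give the distributed augmented Lagrangian method on nondegenerate minimum-cost flow problems. It is the square root of the time under perfect communication, and no convex problem with a unique saddle point allows a gain of larger order. On these flow problems, the gain requires unequal reliabilities, since equal ones slow the method in proportion.

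Three questions remain open. The first is whether the logarithmic factor in \eqref{eq:law} can be removed. The second is whether \eqref{eq:law} can be attained on graphs with cycles without knowing the optimal spanning tree. The third is whether failures can also shorten the phase in which the active constraints are identified.

\end{document}
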